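\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title[Slow tensor scaling]{Tensor scaling can be slow near a well conditioned minimum}
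\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Assume that a positive $m\times\cdots\times m$ tensor with $d$ modes can be
scaled to unit slice sums by factors in $[e^{-\delta},e^{\delta}]$, where
$0<\delta\le1$, and that the Hessian of the associated convex function has
condition number $\kappa$ at the minimum. For matrices it is known that the
Sinkhorn algorithm then reaches accuracy $\eps$ in $O(\kappa\log(m/\eps))$
steps. We show that no such bound holds for $d\ge3$, in whatever order the
modes are scaled. For each $\eta\in(0,1)$ there is a number $K$,
polylogarithmic in $1/\delta$ and independent of $m$, such that for all
$m\ge(K/\delta)^2$ there are examples with $\kappa<K$ on which the relative
error in the function value after $k\ge 1$ steps is at least of order
$1/(Kk^{1+\eta})$, as long as $k\le(\delta\sqrt m/K)^{1-\eta}$. Thus the
sublevel set in Friedland's geometric convergence theorem cannot be replaced
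by a sup-norm ball of fixed radius around the minimum. The threshold
$\delta=m^{-1/2}$ is sharp in the exponent: below it, Friedland's greedy
algorithm needs $O_d(\kappa^2+\kappa\log(1/\eps))$ steps for relative error
$\eps$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\cA=[a_{\bi}]$, $\bi=(i_1,\ldots,i_d)\in[m]^d$, be a nonnegative tensor,
where $d,m\ge2$ and $[m]=\{1,\ldots,m\}$. Fixing the index $i_j$ gives a
\emph{slice} of mode $j$. We call $\cA$ \emph{balanced} if each of its $dm$
slices has sum $1$. For $\x=[x_{j,i}]\in\R^{d\times m}$ put
\[
\x(\bi)=x_{1,i_1}+\cdots+x_{d,i_d},\qquad
\cA(\x)=[a_{\bi}e^{\x(\bi)}],\qquad
f(\x)=\sum_{\bi}a_{\bi}e^{\x(\bi)},
\]
and $\|\x\|_\infty=\max|x_{j,i}|$. The rows of $\x$ are its \emph{blocks}.
We consider $f$ on the subspace $\U$ in which every block has sum zero.

A tensor can be diagonally scaled to a balanced one exactly when it is a
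positive multiple of $\cA(\x_0)$, with $\cA$ balanced and $\x_0\in\U$. So we
take $\cA$ balanced, which puts the solution at the origin: $f$ has the
minimum value $t^\star=m$ at $\x^\star=\0$. Its Hessian at $\0$ is the form
$\cQ(\x)=\sum a_{\bi}\x(\bi)^2$. We always assume that $\cQ$ is positive
definite on $\U$, as it is for positive $\cA$. Denote by $\kappa(\cA)$ the
ratio of its largest and smallest eigenvalues on $\U$.

Friedland \cite{Fri19} treats the Sinkhorn algorithm \cite{Sin64} and its
tensor version as the following partial minimization.

\smallskip
\noindent\qquad\textbf{Scaling algorithm}
\begin{itemize}
\item[] Start from $\x_0\in\U$. At step $k=1,2,\ldots$:
\item[] \quad select a mode $j_k\in[d]$;
\item[] \quad obtain $\x_k\in\U$ from $\x_{k-1}$ by minimizing $f$ over the
block $j_k$.
\end{itemize}
\smallskip

Set $t_k=f(\x_k)$ and $\cS_k=(m/t_k)\cA(\x_k)$. By Lagrange multipliers,
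$\cS_k$ arises from $\cS_{k-1}$ by dividing each slice of mode $j_k$ by its
sum. Let $\err_k$ be the largest deviation from $1$ of a slice sum of
$\cS_k$. The \emph{greedy} rule selects a block in which $\nabla f(\x_{k-1})$
has the largest Euclidean norm. For this rule \cite[Theorem 2.4]{Fri19} gives
\begin{equation}\label{fried}
t_k-t^\star\le(t_0-t^\star)\Big(1-\frac1{d\kappa(t_0)}\Big)
\prod_{s=1}^{k-1}\Big(1-\frac1{(d-1)\kappa(t_s)}\Big).
\end{equation}
Here $\kappa(t)$ is the ratio of the extreme eigenvalues of the Hessian over
the whole sublevel set $\{f\le t\}$, so that $\kappa(t^\star)=\kappa(\cA)$.

We ask whether the sublevel set is needed. Suppose that
$\|\x_0\|_\infty\le\delta\le1$. On the ball $\|\x\|_\infty\le R$ the Hessian
lies between $e^{-dR}\cQ$ and $e^{dR}\cQ$. But for large $m$ the set
$\{f\le t_0\}$ can extend far beyond such a ball, and $\kappa(t_0)$ can be
much larger than $\kappa(\cA)$. One would like to replace $\kappa(t_s)$ in
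\eqref{fried} by a quantity that depends only on $d$, $\delta$ and
$\kappa(\cA)$.

For matrices this is possible. The iteration does not expand Hilbert's
projective metric \cite{FL89}, so the iterates stay in a ball of radius
$O(\delta)$. We have $\kappa(\cA)=(1+s_2)/(1-s_2)$, where $s_2$ is the second
singular value of $\cA$, and Knight \cite{Kni08} identified $s_2^2$ as the
asymptotic rate. He \cite[Theorem 1.1]{He26} recently proved a global
estimate, which gives $\err_k\le\eps$ after
$O(\kappa(\cA)(\delta+\log(m/\eps)))$ steps, even for large $\delta$. See
\cite{KLR19} for an earlier spectral analysis of a gradient flow on nearly
balanced matrices.

The main result of this paper is that for $d\ge3$ it is not possible, and
that no rule for selecting the modes helps. Let $0<\eta<1$ and
$K=K_0(\eta)\log^{500}(e/\delta)$. For every $m\ge(K/\delta)^2$ we construct
a positive balanced tensor with $\kappa(\cA)<K$, and a point $\x_0$ with
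$\|\x_0\|_\infty\le\delta$, such that for \emph{every} sequence of modes
\begin{equation}\label{mainintro}
\frac{t_k-t^\star}{t_0-t^\star}>\frac{e^{-3}}{K(k+1)^{1+\eta}},\qquad
\err_k>\frac\delta K\qquad
\text{for }k\le T=\Big(\frac{\delta\sqrt m}{K}\Big)^{1-\eta}.
\end{equation}
For instance, scaling factors within one percent of $1$ and a bounded
condition number are compatible with $m^{0.49}$ steps to reach a fixed
accuracy. The reason is that the iterates leave the neighborhood of the
solution. For $d=3$, the cyclic order and $3K+3\le k\le T$, the distance
$\|\x_k\|_\infty$ is at least of order $k/K$, and some entry of $\cS_k$ is
exponentially smaller than its limit.

In the other direction, the greedy algorithm converges with ratio
$1-1/(12d\kappa(\cA))$ after a delay of $O_d(\kappa(\cA)^2\delta^2m)$ steps.
Hence $m^{-1/2}$ is, up to the factor $m^{o(1)}$, the largest sup-norm radius
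on which the number of steps is polynomial in $\kappa(\cA)$ and
$\log(m/\eps)$. Beyond this radius we locate the worst delay only between the
powers $1-\eta$ and $2$ of $\delta\sqrt m$. Our constants are very large, and
we have not tried to reduce them.

The closest lower bounds that we know concern solutions that are far from
the starting point. Franks and Reichenbach \cite[Theorem 1.1]{FR21} construct
sparse tensors with three modes whose accurate approximate minimizers have
exponentially large norm. The fact that such patterns can amplify the scaling
variables exponentially is due to them, and we use a simple device of this
kind. He \cite[Proposition 1.2]{He26} gives well conditioned matrices that
need $\Omega(m)$ steps, with $\delta$ of order $m$. In our examples the
solution is close, and the algorithm moves away from it. Carlier \cite{Car22}
proved a geometric rate for the cyclic order that depends only on $d$ and on
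the ratio of the largest and smallest entries. This ratio is unbounded in our
examples.

Our tensor is a chain of \emph{levers}. A lever has one direction in which
it can move freely, and a displacement at its base appears multiplied by a
large factor, of order $\tau$, at its tip. The tip is joined to the base of
the next lever by a weak link. The link can push the next lever forward at a
bounded speed, but can pull it back only about $\tau$ times more slowly. So
each lever stays displaced almost $\tau$ times longer than the preceding one,
while it occupies $\tau^2$ times fewer indices. Handing a displacement from
one coordinate to the next on growing time scales is in the spirit of
Baillon's gradient flow that does not converge strongly \cite{Bai78}.

The paper is organized as follows. Section \ref{sec:upper} proves the upper
bound. It also shows that the delay disappears if the partial minimizations
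are confined to a box. In Section \ref{sec:lever} we study one lever under
the linearized algorithm. In Section \ref{sec:tensor} we construct the tensor
and bound its condition number. In Section \ref{sec:dyn} we follow the
scaling algorithm on this tensor. Section \ref{sec:main} contains the lower
bound, Theorem \ref{main}, and its corollaries.

\section{The convergence near the minimum}\label{sec:upper}

Put $\psi(t)=e^t-1-t$. Then
\begin{equation}\label{psi}
\psi(t)\ge\tfrac13\min(t^2,1)\ \text{ for all }t,\qquad
\psi(t)\le t^2\ \text{ for }|t|\le1.
\end{equation}
As $\cA$ is balanced, $\sum a_{\bi}\x(\bi)=0$ on $\U$. Hence the convex
function $F=m\log(f/m)$ satisfies
\begin{equation}\label{Fmin}
F(\x)=\min_{\gamma\in\R}\sum a_{\bi}\psi(\x(\bi)+\gamma)
\le\sum a_{\bi}\psi(\x(\bi))=f(\x)-t^\star,
\end{equation}
and the minimum is attained at $e^\gamma=m/f(\x)$. In particular,
\begin{equation}\label{t0}
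t_0-t^\star\le m\psi(d\delta)\le e^d\delta^2m\qquad
\text{if }\|\x_0\|_\infty\le\delta\le1 .
\end{equation}
In this section $\|\cdot\|$ is the Euclidean norm and $\kappa=\kappa(\cA)$.
If $\x$ has only one nonzero block then $\cQ(\x)=\|\x\|^2$. Therefore
$\|\x\|^2/\kappa\le\cQ(\x)\le d\|\x\|^2$ on $\U$.

The two results below use standard arguments. For matrices, a delay
proportional to $\delta^2m$ appears in earlier work discussed in
\cite[Section 1.1]{He26}.

\begin{theorem}\label{upper}
Let $\omega=12d\kappa$. For the greedy rule, every $\x_0\in\U$ and every $k$,
\[
t_k-t^\star\le(t_0-t^\star)(1-1/\omega)^{k-\omega^2(t_0-t^\star)}.
\]
\end{theorem}

\begin{proof}
If $\|\x\|\le1/(2\sqrt d)$ then $|\x(\bi)|\le\frac12$, and the optimal
$\gamma$ in \eqref{Fmin} has $|\gamma|\le\frac12$. So \eqref{psi} gives
$F(\x)\ge\cQ(\x)/3$. Convexity and $F(\0)=0$ yield
\[
F(\x)\ge\frac1{3\kappa}\min\Big(\|\x\|^2,\frac{\|\x\|}{2\sqrt d}\Big),
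\qquad \|\nabla F(\x)\|\,\|\x\|\ge F(\x)\qquad(\x\in\U).
\]
Hence $\|\nabla F\|^2\ge\min(F/(3\kappa),1/(36d\kappa^2))$. The gradients of
$F$ and $f$ are proportional. So the block $\bg=(g_i)$ of
$\nabla F(\x_{k-1})$ that is selected at step $k$ satisfies
$\|\bg\|^2\ge4\min(F(\x_{k-1})/\omega,\omega^{-2})$.

The numbers $1+g_i$ are the slice sums of $\cS_{k-1}$ in this mode, and
$\sum g_i=0$. Also $F(\x_k)=\sum_{a_{\bi}>0} a_{\bi}\log(a_{\bi}/s_{\bi})$,
where $\cS_k=[s_{\bi}]$. Thus
\[
F(\x_{k-1})-F(\x_k)=\sum_i\big(g_i-\log(1+g_i)\big)
\ge\tfrac14\min(\|\bg\|^2,1).
\]
Each step therefore lowers $F$ by at least $\omega^{-2}$, or multiplies it by
at most $1-1/\omega$. By \eqref{Fmin} there are at most
$\omega^2(t_0-t^\star)$ steps of the first kind. Finally,
$f-t^\star=m(e^{F/m}-1)$ is a convex function of $F$ that vanishes at $0$, so
for $\x_0\neq\0$ we have $(t_k-t^\star)/(t_0-t^\star)\le F(\x_k)/F(\x_0)$.
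\end{proof}

The next lemma shows that our examples are easy if a bound $\delta$ is known
and the iterates are not allowed to escape.

\begin{lemma}\label{box}
Let $\|\x_0\|_\infty\le\delta$ and
$\Omega=\{\x\in\U:\|\x-\x_0\|_\infty\le\delta\}$. For $\x\in\Omega$ let
$\x^+$ be the best of the $d$ points obtained by minimizing $f$ over one
block within $\Omega$. Then
$f(\x^+)-t^\star\le(1-e^{-4d\delta}/(d\kappa))(f(\x)-t^\star)$.
\end{lemma}

\begin{proof}
On $\Omega$ the Hessian lies between $\cQ/E$ and $E\cQ$, where
$E=e^{2d\delta}$. Let $s=1/(E^2\kappa)$. As $\Omega$ is a product of convex
sets and contains $\0$, multiplying one block of $\x$ by $1-s$ gives a point
of $\Omega$. Averaging over the blocks, we get
\[
f(\x^+)\le f(\x)-\frac sd\langle\nabla f(\x),\x\rangle
+\frac{Es^2}{2d}\|\x\|^2 .
\]
Now use
$\langle\nabla f(\x),\x\rangle\ge f(\x)-t^\star+\|\x\|^2/(2E\kappa)$.
\end{proof}

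\section{The lever}\label{sec:lever}

Until Corollary \ref{positive} we take $d=3$. Selecting the same mode twice
in a row changes nothing. So by an \emph{order} we mean a sequence
$j_1,j_2,\ldots$ in $[3]$ with $j_k\ne j_{k-1}$. Its first \emph{round} is
its shortest initial segment that contains all three modes. Its second round
is the first round of the remaining sequence, and so on. Let $n(k)$ be the
number of rounds completed in the first $k$ steps, so $n(k)\le k/3$. A round
may be arbitrarily long. A finite part of an order can be continued
cyclically, so in the proofs we may assume that there are infinitely many
rounds.

We describe tensors by \emph{nodes} and weighted \emph{edges}. Each node has
a mode in $[3]$, and an edge consists of one node of each mode. For a
function $\y$ on the nodes put $\y(e)=\sum_{i\in e}\y(i)$. There are three
\emph{ground} nodes $o_1,o_2,o_3$, of modes $1,2,3$, at which all our
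functions $\y$ vanish.

Let $h\ge3$ be odd. The \emph{lever of length $h$} has the nodes $(r,j)$ of
mode $j$, for $0\le r\le h$ and $j\in[3]$, where $(0,2)=o_2$ and $(0,3)=o_3$.
Its other nodes are \emph{free}. We call $(0,1)$ the \emph{base} and $(h,2)$
the \emph{tip}. For $r\in[h]$ and $j\in[3]$ there is an edge
\[
e_{r,j}=\{(r,j)\}\cup\{(r-1,j'):j'\ne j\}\quad\text{of weight }
\nu_{e_{r,j}}=4^{-r}.
\]
For a free node let $\nu_i=\sum_{e\ni i}\nu_e$. This is $\frac12$ at the
base, $\frac324^{-r}$ for $0<r<h$, and $4^{-h}$ for $r=h$. On functions on
the free nodes define
\begin{gather*}
\langle\y,\z\rangle=\sum_i\nu_i\y(i)\z(i),\qquad
\|\y\|^2=\langle\y,\y\rangle,\\
(\Gamma\y)(i)=\frac1{\nu_i}\sum_{e\ni i}\nu_e\y(e),\qquad
q(\y)^2=\langle\Gamma\y,\y\rangle=\sum_e\nu_e\y(e)^2 .
\end{gather*}
The operator $\Gamma$ is selfadjoint, $q$ is a seminorm, and
\begin{equation}\label{sup}
|\y(i)|\le2^h\|\y\|,\qquad |\y(e)|\le2^hq(\y).
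\end{equation}
Let $\Pi_j$ be the projection on the coordinates of mode $j$. An edge has one
node of each mode, so $\Pi_j\Gamma\Pi_j=\Pi_j$. Hence
$q(\Pi_j\y)=\|\Pi_j\y\|$, and $\|\Pi_j\Gamma\y\|\le q(\y)$ by the
Cauchy--Schwarz inequality.

The \emph{position} of the lever is $u(\y)=-\y(0,1)=\langle\bb,\y\rangle$,
where $\bb$ equals $-2$ at the base and $0$ elsewhere. Note that
$\|\bb\|=\sqrt2$. Define
\[
\bv(r,2)=\bv(r,3)=\frac{1-(-2)^r}3,\qquad \bv(r,1)=\bv(r,2)-1 .
\]
Then $\bv(e)=0$ for all edges, so $\Gamma\bv=\0$. Also $u(\bv)=1$ and
$|\bv(r,j)|\le2^r$. Let $\lambda_h=(2^h+1)/3$ be the value of $\bv$ at the
tip. We have
\begin{equation}\label{vfacts}
\|\bv\|^2\le5h,\quad \|\Pi_j\bv\|^2\ge\tfrac38,\quad
\sum_i\nu_i|\bv(i)|\le5,\quad \tfrac132^h\le\lambda_h\le\tfrac382^h .
\end{equation}

\begin{lemma}\label{poincare}
For every $\y$ the following hold.
\begin{enumerate}
\item $\|\y-u(\y)\bv\|\le hq(\y)$.
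\item $q(\y)\le h\|\Gamma\y\|$.
\item If $\Pi_j\y=\0$ for some $j$, then $\|\y\|\le3h^2q(\y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\z=\y-u(\y)\bv$. Denote by $Z_r$ and $Y_r$ the Euclidean norms of
$(\z(r,j))_{j\in[3]}$ and $(\y(e_{r,j}))_{j\in[3]}$. Then $Z_0=0$. The
$3\times3$ matrix with zero diagonal and all other entries $1$ has norm $2$,
so $Z_r\le2Z_{r-1}+Y_r$. Hence
$2^{-r}Z_r\le\sum_{s\le r}2^{-s}Y_s\le\sqrt r\,q(\y)$, and
$\|\z\|^2\le\frac34h(h+1)q(\y)^2\le h^2q(\y)^2$.

\noindent(2) We have
$q(\y)^2=\langle\Gamma\y,\z\rangle\le hq(\y)\|\Gamma\y\|$.

\noindent(3) By (1), $|u(\y)|\,\|\Pi_j\bv\|\le hq(\y)$. So \eqref{vfacts}
gives $\|\y\|\le(1+\sqrt{40h/3})hq(\y)\le3h^2q(\y)$.
\end{proof}

Fix an order. The linearized scaling algorithm with external forces $\xi_k$
is the recursion
\begin{equation}\label{rec}
\y_k=\y_{k-1}-\Pi_{j_k}(\Gamma\y_{k-1}-\xi_k).
\end{equation}
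We show that under a constant force the lever drifts, and that up to powers
of $h$ its speed per round does not depend on the order.

\begin{lemma}\label{drift}
There is an absolute constant $c_1\ge1$ such that, with $P=P(h)=c_1h^8$,
every solution of \eqref{rec} has the following properties.
\begin{enumerate}
\item If $\|\xi_s\|\le\eps$ for $1\le s\le k$, then
\[
q(\y_k)\le q(\y_0)+P\eps,\qquad
\|\y_k-\y_0\|\le P\big(q(\y_0)+(n(k)+1)\eps\big).
\]
\item Let step $k$ be the last step of round $N\ge1$. If $\phi\in\R$ and
$\|\xi_s-\phi\bb\|\le\eps$ for $1\le s\le k$, then for some $\chi\in[1/P,P]$
\[
|u(\y_k)-u(\y_0)-\chi N\phi|\le P\big(q(\y_0)+N\eps\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a constant force $\xi_k=\xi$. Put $\bg_k=\Gamma\y_k-\xi$,
$G_k=q(\y_k)^2-2\langle\xi,\y_k\rangle$ and $\Delta_k=\|\y_k-\y_{k-1}\|$.
From $\Pi_j\Gamma\Pi_j=\Pi_j$ we get $\Pi_{j_k}\bg_k=\0$ and
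$G_{k-1}-G_k=\Delta_k^2$. Let the steps $k_0+1,\ldots,k_1$ form a round. All
of them except the last alternate between two modes, so the last three use
three different modes. Hence the three blocks of $\bg_{k_1}$ have norms at
most $0$, $\Delta_{k_1}$ and $\Delta_{k_1-1}+\Delta_{k_1}$. It follows that
\begin{equation}\label{round}
G_{k_0}-G_{k_1}\ge\tfrac13\|\bg_{k_1}\|^2 .
\end{equation}

Take $\xi=\0$ and write $R_j=I-\Pi_j\Gamma$. No $R_j$ increases $q$. By
\eqref{round} and Lemma \ref{poincare}(2), the product of the $R_j$ over a
round multiplies $q$ by at most $(1+1/(3h^2))^{-1/2}\le1-1/(8h^2)$.

Next let $\z$ be supported on two modes $j,j'$, with $\Pi_{j'}\Gamma\z=\0$.
Lemma \ref{poincare}(3) gives
$q(\z)^2=\langle\Pi_j\Gamma\z,\z\rangle\le3h^2q(\z)\|\Pi_j\Gamma\z\|$. As
$q(R_j\z)^2=q(\z)^2-\|\Pi_j\Gamma\z\|^2$, we obtain
\begin{equation}\label{two}
q(R_j\z)\le\big(1-1/(18h^4)\big)q(\z).
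\end{equation}

\noindent(1) Let $k$ lie in the round $k_0+1,\ldots,k_1$. Then
\[
\y_k=R_{j_k}\cdots R_{j_{k_0+1}}\y_{k_0}
+\sum_{s=k_0+1}^kR_{j_k}\cdots R_{j_{s+1}}\Pi_{j_s}\xi_s .
\]
If $k<k_1$, the terms of the sum are supported on two modes, and \eqref{two}
applies to each factor $R_j$ after the one that acts first. So the sum has
seminorm at most $(1+18h^4)\eps$. The last step of the round adds at most
$\eps$. Let $q_n$ be the value of $q$ at the end of round $n$, with
$q_0=q(\y_0)$. We conclude that $q\le q_n+20h^4\eps$ during round $n+1$, and
that
\[
q_{n+1}\le\Big(1-\frac1{8h^2}\Big)q_n+20h^4\eps,\qquad
q_n\le\Big(1-\frac1{8h^2}\Big)^nq_0+160h^6\eps .
\]
This proves the first inequality.

For $k<k_1$ the vector $\y_k-\y_{k_0}$ vanishes on one mode, so its norm is
at most $3h^2(q(\y_k)+q(\y_{k_0}))$. The last step of the round has norm at
most $q(\y_{k_1-1})+\eps$. Hence the displacement at any time in round $n+1$,
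measured from the start of that round, is $O(h^2q_n+h^6\eps)$. Summing over
the rounds gives the second inequality.

\noindent(2) Let $\z_k$ solve \eqref{rec} with $\z_0=\0$ and the constant
force $\bb$. For this solution $\langle\bg_s,\bv\rangle=-1$, so
$\|\bg_s\|^2\ge1/(5h)$ for all $s$. By \eqref{round},
$u(\z_k)\ge-G_k/2\ge N/(30h)$. By (1), $u(\z_k)=O(h^8N)$. Put
$\chi=u(\z_k)/N$. The difference $\y_k-\phi\z_k$ solves \eqref{rec} with the
forces $\xi_s-\phi\bb$. Apply (1) to it, and increase $c_1$.
\end{proof}

The lemma can also be applied starting from the end of any round.

\section{The construction of the tensor}\label{sec:tensor}

Let $h$ and $H$ be odd positive integers and let $L\ge2$. Put
\begin{equation}\label{param}
\tau=2^h,\qquad\sigma=\tau^{-60},\qquad\delta_0=\tau^{80}2^{-H},
\end{equation}
and assume that $H\le\tau$ and $\delta_0\le1/100$. From now on $h$ is larger
than a suitable absolute constant, and the constants in $O(\cdot)$ are
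absolute.

Take levers numbered $\ell=0,\ldots,L$, with disjoint sets of free nodes and
with lengths
\[
h_0=3,\qquad h_1=H,\qquad h_2=\cdots=h_L=h .
\]
Multiply the weights of lever $\ell$ by $w_\ell$, where $w_0=1$ and
$w_{\ell+1}=4^{-h_\ell}w_\ell$. The notation $\nu,\|\cdot\|,q,\Gamma$ for a
lever still refers to the weights before this multiplication. Lever $0$ will
hold the initial displacement, lever $1$ will magnify it, and the other
levers will pass it on.

Add new nodes $z_2,\ldots,z_L$ of mode $3$, and put $z_0=z_1=o_3$. By the tip
of lever $-1$ we mean $o_2$. Let $\pi_0=\pi_1=\sigma$ and $\pi_\ell=1/\tau$
for $\ell\ge2$. Add the following edges:
\[
\begin{array}{lll}
e_\ell=\{\text{base of lever }\ell,\ \text{tip of lever }\ell-1,\ z_\ell\},
&\text{weight }\sigma\pi_\ell w_\ell,&0\le\ell\le L;\\[2pt]
e'_\ell=\{o_1,o_2,z_\ell\},
&\text{weight }\sigma(1-\frac1\tau)w_\ell,&2\le\ell\le L;\\[2pt]
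e_*=\{o_1,o_2,o_3\},&\text{weight }W.&
\end{array}
\]
Denote the weight of an edge by $p_e$, and put $\mu_i=\sum_{e\ni i}p_e$. The
edges other than $e_*$ have total weight at most $2$. Their weights become
integers after multiplication by
\begin{equation}\label{defM}
M=\sigma^{-2}/w_{L+1}=64\,\delta_0^{-2}\tau^{278+2L}.
\end{equation}
Let $m$ be any integer with $m\ge2\sigma^{-4}M$, and choose $W$ so that
$M\sum_ep_e=m$. Then $MW$ is an integer and $W\ge\sigma^{-4}$.

Replace each node $i$ by a \emph{class} of $M\mu_i$ indices of the same mode.
Each mode now has $m$ indices, and each edge $e$ determines a box in $[m]^3$.
Spread the mass $Mp_e$ uniformly over this box, and put zeros outside the
boxes. This is our tensor $\cA$. A slice in the class of $i$ has sum
$\sum_{e\ni i}Mp_e/(M\mu_i)=1$, so $\cA$ is balanced.

Let $\U'$ consist of the vectors in $\U$ that are constant on each class. To
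$\x\in\U'$ we attach a function $\y$ on the nodes: for $i$ of mode $j$,
$\y(i)$ is the value of $\x$ on the class of $i$ minus its value on the class
of $o_j$. Every function that vanishes at the ground nodes arises from
exactly one $\x\in\U'$. Let $\y^\ell$ be the restriction of $\y$ to lever
$\ell$. Let $u_\ell=u(\y^\ell)$, let $\hat u_\ell$ be the value of $\y$ at
the tip of lever $\ell$, and put
\[
\theta_\ell=\hat u_{\ell-1}-u_\ell,\qquad\text{so that}\qquad
\y(e_\ell)=\theta_\ell+\y(z_\ell).
\]
Lemma \ref{poincare}(1) and \eqref{sup} give
\begin{equation}\label{tip}
|\hat u_\ell-\lambda_{h_\ell}u_\ell|\le2^{h_\ell}\tau\,q(\y^\ell).
\end{equation}

\begin{lemma}\label{cond}
The form $\cQ$ is positive definite on $\U$, and
$\kappa(\cA)=O(\tau^{121})$.
\end{lemma}

\begin{proof}
The orthogonal complement of $\U'$ in $\U$ consists of the vectors with sum
zero on each class. As $\cA$ is constant on each box, this complement is also
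$\cQ$-orthogonal to $\U'$, and on it $\cQ(\x)=\sum x_{j,i}^2$. So it is
enough to show that $\sum x_{j,i}^2=O(\tau^{121})\cQ(\x)$ on $\U'$.

Let $\x\in\U'$. Its blocks have mean zero, so
$\sum x_{j,i}^2\le M\sum\mu_i\y(i)^2$. Let $\gamma$ be the sum of the values
of $\x$ on the three ground classes. Then
$\cQ(\x)=M\sum p_e(\y(e)+\gamma)^2$. Since $\y(e_*)=0$ and the other edges
have total weight at most $W$,
\[
\cE:=\sum_{e\ne e_*}p_e\y(e)^2\le2\cQ(\x)/M .
\]
We have $\sum w_\ell q(\y^\ell)^2\le\cE$. The edges $e_\ell,e'_\ell$ have
weights at least $\sigma^2w_\ell$, so
$\sum w_\ell\theta_\ell^2\le2\sigma^{-2}\cE$. Further $u_0=-\theta_0$, and
for $\ell\ge1$ we get from \eqref{tip} and \eqref{vfacts} that
\[
\sqrt{w_\ell}\,|u_\ell|\le\tfrac38\sqrt{w_{\ell-1}}\,|u_{\ell-1}|
+\tau\sqrt{w_{\ell-1}}\,q(\y^{\ell-1})+\sqrt{w_\ell}\,|\theta_\ell| .
\]
The triangle inequality in $\R^{L+1}$ yields
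$\sum w_\ell u_\ell^2=O(\sigma^{-2}\cE)$. By Lemma \ref{poincare}(1) and
\eqref{vfacts}, $\sum w_\ell\|\y^\ell\|^2=O(\tau\sigma^{-2}\cE)$. On lever
$\ell$ we have $\mu_i\le2w_\ell\nu_i$. For $\ell\ge2$ we have
$\mu_{z_\ell}\y(z_\ell)^2\le2p_{e'_\ell}\y(e'_\ell)^2$. Hence
$\sum\mu_i\y(i)^2=O(\tau^{121}\cE)$.
\end{proof}

Let $\y_0$ equal $\delta_0\bv$ on lever $0$ and vanish elsewhere. Our
starting point is the corresponding $\x_0\in\U'$. On a lever of length $3$
we have $|\bv(i)|\le3$, so $\|\x_0\|_\infty\le6\delta_0$. Moreover
\begin{equation}\label{init}
\y_0(e_0)=-\delta_0,\qquad\y_0(e_1)=3\delta_0,\qquad
\y_0(e)=0\ \text{ for all other edges}.
\end{equation}

\section{The scaling algorithm on the chain of levers}\label{sec:dyn}

Fix an order and run the scaling algorithm from $\x_0$. Slices in one class
have equal sums, so $\x_k\in\U'$ for all $k$. Let $\y_k$ correspond to
$\x_k$, and write $u_\ell(k)$, $\hat u_\ell(k)$, $\theta_\ell(k)$
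accordingly. There is a number $\gamma_k$ such that, for every edge $e$,
$\cS_k$ equals $e^{\y_k(e)+\gamma_k}\cA$ on the box of $e$. By \eqref{Fmin},
\begin{equation}\label{energy}
F(\x_k)=M\sum_ep_e\psi(\y_k(e)+\gamma_k).
\end{equation}
The slices of $\cS_k$ in the class of $i$ have the sum
$e^{\gamma_k}(1+\rho_k(i))$, where
\[
\rho_k(i)=\frac1{\mu_i}\sum_{e\ni i}p_e(e^{\y_k(e)}-1).
\]
Step $k$ changes $\y$ only at nodes $i$ of mode $j_k$, and makes their slice
sums equal to $1$. At these nodes, therefore,
\[
\y_k(i)=\y_{k-1}(i)-\log(1+\rho_{k-1}(i))-\gamma_k .
\]
So $\y^\ell_k$ satisfies \eqref{rec} exactly, with the forces
\begin{equation}\label{force}
\xi^\ell_k=\Gamma\y^\ell_{k-1}-\log(1+\rho_{k-1})-\gamma_k\1
\end{equation}
on the free nodes of lever $\ell$.

The main part of this force comes from the edge $e_\ell$. Define
\[
\varphi_\ell(k)=\pi_\ell(e^{\y_k(e_\ell)}-1),\qquad\varphi_{L+1}=0,\qquad
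\Phi(\theta)=\frac{e^\theta}{\tau-1+e^\theta}-\frac1\tau .
\]
The function $\Phi$ is $1$-Lipschitz, and
\begin{equation}\label{Phi}
-1/\tau<\Phi(\theta)<1\ \text{ for all }\theta,\qquad
\Phi(\theta)\ge\tfrac34\ \text{ for }\theta\ge2\log\tau .
\end{equation}
Put $\eps_0=\eps_1=10\sigma\delta_0$ and $\eps_\ell=1$ for $\ell\ge2$. Then
for $0\le\ell\le L$
\begin{equation}\label{scales}
P(h_\ell)\le c_1\tau^8,\qquad
2^{h_\ell}\eps_\ell\le2^H\eps_1=10\tau^{20},\qquad
2^{1-h_\ell}\eps_{\ell+1}\le\eps_\ell/4 .
\end{equation}

\begin{lemma}\label{apriori}
For all $k$ we have $|\gamma_k|\le\sigma^2\eps_0$. For $\ell=0,1$ we have
$|\theta_\ell(k)|\le15\delta_0$ and $|\varphi_\ell(k)|\le2\eps_\ell$.
\end{lemma}

\begin{proof}
By \eqref{Fmin} and \eqref{init},
\[
F(\x_k)\le F(\x_0)\le M\sigma^2\big(\psi(-\delta_0)+\psi(3\delta_0)/64\big)
\le M\sigma^2\delta_0^2 .
\]
Keep only the term $e_*$ in \eqref{energy}. This gives
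$\psi(\gamma_k)\le\sigma^6\delta_0^2$. Keep only the term $e_\ell$, where
$\ell\le1$. This gives $\psi(\theta_\ell(k)+\gamma_k)\le64\delta_0^2$. The
bounds on $\gamma_k$ and $\theta_\ell(k)$ follow from \eqref{psi}. Finally,
$|\varphi_\ell(k)|\le\sigma(e^{15\delta_0}-1)\le20\sigma\delta_0$.
\end{proof}

The next lemma says that the levers obey the linearized algorithm at all
times, however far they have moved.

\begin{lemma}\label{linear}
For all $k\ge0$ and $0\le\ell\le L$ the following hold.
\begin{enumerate}
\item $q(\y^\ell_k)\le4P(h_\ell)\sigma\eps_\ell$ and
$\|\y^\ell_k-\y^\ell_0\|\le4P(h_\ell)\sigma\eps_\ell(n(k)+1)$. Moreover
$\hat u_\ell(k)=\lambda_{h_\ell}u_\ell(k)+O(\tau^{-31})$.
\item If $s\le k$, $N\ge1$ and $n(k)-n(s)\le N$, then every coordinate of
$\y^\ell_k-\y^\ell_s$ is $O(N\tau^{-24})$.
\item If $\ell\ge2$, then
$\varphi_\ell(k)=\Phi(\theta_\ell(k))+O(\tau^{-24})$ and
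\[
\y_k(z_\ell)=\log\tau-\log\big(\tau-1+e^{\theta_\ell(k)}\big)+O(\tau^{-24}).
\]
\item $\|\xi^\ell_{k+1}-\sigma\varphi_\ell(k)\bb\|
\le2^{1-h_\ell}\sigma\eps_{\ell+1}+O(\tau^{-24}\sigma\eps_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, with the hypothesis
\begin{equation}\label{hyp}
\|\xi^\ell_s\|\le4\sigma\eps_\ell\qquad
\text{for all }\ell\text{ and }1\le s\le k .
\end{equation}
It is empty for $k=0$. We deduce (1)--(4) from it, and then obtain it for
$k+1$.

\noindent(1) As $q(\y_0^\ell)=0$, this follows from Lemma \ref{drift}(1),
\eqref{tip} and \eqref{scales}.

\noindent(2) Apply Lemma \ref{drift}(1) from the end of round $n(s)$, or from
time $0$ if $n(s)=0$. Together with (1) it gives
$\|\y^\ell_k-\y^\ell_s\|=O(N\tau^{16}\sigma\eps_\ell)$. Now use \eqref{sup}
and \eqref{scales}.

\noindent(3) Let $s\le k$ be the last step of mode $3$. It makes the slice
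sums in the class of $z_\ell$ equal to $1$, so
\[
\y_k(z_\ell)=\y_s(z_\ell)
=\log\tau-\log\big(\tau-1+e^{\theta_\ell(s)}\big)-\gamma_s .
\]
If there is no such step, this holds with $s=0$ and without the term
$\gamma_s$, because $\theta_\ell(0)=0$. In both cases $n(k)-n(s)\le1$. So
$\theta_\ell(s)=\theta_\ell(k)+O(\tau^{-24})$ by (2). This proves the formula
for $\y_k(z_\ell)$. Substitute it in
$\varphi_\ell(k)=(e^{\theta_\ell(k)+\y_k(z_\ell)}-1)/\tau$ to get the other
formula.

\noindent(4) By (3) and Lemma \ref{apriori},
$|\varphi_\ell(k)|\le2\eps_\ell$ for every $\ell$. On the free nodes of lever
$\ell$ put $\tilde\rho(i)=\mu_i\rho_k(i)/(w_\ell\nu_i)$. Separating the edges
of the lever from $e_\ell$ and $e_{\ell+1}$, we get
\[
\tilde\rho=\Gamma\y^\ell_k-\sigma\varphi_\ell(k)\bb
+\sigma\varphi_{\ell+1}(k)\bc+\br .
\]
Here $\bc$ is the indicator of the tip, so $\|\bc\|=2^{-h_\ell}$, and
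$\br(i)=\nu_i^{-1}\sum_{e\ni i}\nu_e\psi(\y_k(e))$, where the sum is over the
edges of the lever. On these edges $\y_k(e)=O(\tau^{-32})$, by (1),
\eqref{sup} and \eqref{scales}. Hence \eqref{psi} and the Cauchy--Schwarz
inequality give
\[
\|\br\|\le\sqrt3\,q(\y_k^\ell)\max_e|\y_k(e)|=O(\tau^{-24}\sigma\eps_\ell).
\]
It follows that $\|\tilde\rho\|=O(\tau^8\sigma\eps_\ell)$, and so
$\tilde\rho(i)=O(\tau^{-32})$ for each $i$. Since
$\mu_i=w_\ell\nu_i(1+O(\sigma))$, we get
$\log(1+\rho_k(i))=\tilde\rho(i)(1+O(\tau^{-32}))$. Thus
$\|\log(1+\rho_k)-\tilde\rho\|=O(\tau^{-24}\sigma\eps_\ell)$. Also
$\|\1\|^2\le2$, so $\|\gamma_{k+1}\1\|\le2\sigma^2\eps_\ell$. Substituting in
\eqref{force} proves (4).

Finally, (4) and \eqref{scales} give
$\|\xi^\ell_{k+1}\|\le(2\sqrt2+\frac14+O(\tau^{-24}))\sigma\eps_\ell
\le4\sigma\eps_\ell$, which is \eqref{hyp} for $k+1$.
\end{proof}

We now follow the displacement along the chain. Put
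\[
B=P(h)=c_1h^8,\qquad\Lambda=\Big\lfloor\frac\tau{100B^2}\Big\rfloor,\qquad
T_\ell=\Lambda^{\ell-1}/\sigma\quad(\ell\ge1).
\]
As $h$ is large, $\Lambda\ge100B^2\ge4\log\tau$.

\begin{lemma}\label{cascade}
\leavevmode
\begin{enumerate}
\item Let $\phi_1=\sigma(e^{3\delta_0}-1)\ge0.3\,\eps_1$. If $n(k)\le T_2$,
then $\|\xi^1_{k+1}-\sigma\phi_1\bb\|=O(\tau^{-20}\sigma\eps_1)$.
\item If $1\le\ell<L$ and $T_\ell\le n(k)\le T_{\ell+1}$, then
$\theta_{\ell+1}(k)\ge\Lambda^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\sigma T_2\le\tau$. By Lemma \ref{linear}(1), the tip of lever
$0$ and the base of lever $1$ have moved by $O(\tau^9\eps_1)$. Hence
$\theta_1(k)=3\delta_0+O(\tau^9\eps_1)$, and
$\varphi_1(k)=\phi_1+O(\tau^{-51}\eps_1)$. Now use Lemma \ref{linear}(4) and
$2^{-H}=\tau^{-20}\eps_1/10$.

\noindent(2) We first bound the speed of a lever $\ell\ge2$. It starts at
$\0$, so Lemma \ref{linear}(1) gives
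\begin{equation}\label{speed}
|u_\ell(k)|\le7B\sigma n(k)\qquad\text{if }n(k)\ge T_1 .
\end{equation}
Group the rounds into consecutive \emph{periods} of $\tau^2$ rounds. All the
numbers $T_1,T_2,\ldots$ are multiples of $\tau^2$. Consider a period, let
$\theta$ be the value of $\theta_\ell$ at its start, and let
$\phi=\Phi(\theta)$. By Lemma \ref{linear}(2,3),
$\varphi_\ell=\phi+O(\tau^{-22})$ throughout the period. So by Lemma
\ref{linear}(4), all forces on lever $\ell$ in this period are within
$3\sigma/\tau$ of $\sigma\phi\bb$. At the start of the period
$q\le4B\sigma\le\tau\sigma$. By Lemma \ref{drift}(2), the increment
$\Delta u_\ell$ over the period satisfies
$\Delta u_\ell/\tau^2\ge\sigma(\chi\phi-4B/\tau)$ for some $\chi\in[1/B,B]$.
In view of \eqref{Phi},
\begin{equation}\label{updown}
\frac{\Delta u_\ell}{\tau^2}\ge-\frac{5B\sigma}\tau\ \text{ always},\qquad
\frac{\Delta u_\ell}{\tau^2}\ge\frac\sigma{2B}\ \text{ if }
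\theta\ge2\log\tau .
\end{equation}

We now prove, by induction on $\ell=1,\ldots,L$, that
\begin{equation}\label{claim}
\hat u_\ell(k)\ge8B\Lambda^\ell\qquad
\text{whenever }T_\ell\le n(k)\le T_{\ell+1}.
\end{equation}
Let $\ell=1$. By (1), Lemma \ref{drift}(2) and \eqref{scales}, at the end of
a round $n\in[T_1,T_2]$ we have
\[
u_1\ge n\sigma\eps_1\big(0.3\,c_1^{-1}\tau^{-8}-O(\tau^{-12})\big)
\ge\tau^{-9}\eps_1 .
\]
Since $\lambda_H\eps_1\ge3\tau^{20}$, Lemma \ref{linear}(1,2) yields
$\hat u_1(k)\ge3\tau^{11}-1\ge8B\Lambda$ whenever $n(k)=n$.

Assume \eqref{claim} for some $\ell<L$. As $\sigma T_{\ell+1}=\Lambda^\ell$,
inequality \eqref{speed} gives
\[
\theta_{\ell+1}(k)=\hat u_\ell(k)-u_{\ell+1}(k)\ge B\Lambda^\ell
\qquad\text{for }T_\ell\le n(k)\le T_{\ell+1}.
\]
This is assertion (2) for this $\ell$. It also shows that the second
inequality in \eqref{updown} applies to lever $\ell+1$ between the ends of
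rounds $T_\ell$ and $T_{\ell+1}$. So at the end of round $T_{\ell+1}$
\[
u_{\ell+1}\ge-7B\Lambda^{\ell-1}+\frac{\Lambda^\ell-\Lambda^{\ell-1}}{2B}
\ge\frac{\Lambda^\ell}{3B}.
\]
By the first inequality in \eqref{updown}, at the end of every period from
then until round $T_{\ell+2}$ we still have
\[
u_{\ell+1}\ge\frac{\Lambda^\ell}{3B}-\frac{5B\Lambda^{\ell+1}}\tau
\ge\frac{\Lambda^\ell}{4B}.
\]
For $T_{\ell+1}\le n(k)\le T_{\ell+2}$, Lemma \ref{linear}(1,2) now gives
\[
\hat u_{\ell+1}(k)\ge\frac{\tau\Lambda^\ell}{12B}-1
\ge\frac{25}3B\Lambda^{\ell+1}-1\ge8B\Lambda^{\ell+1}.
\]
This completes the induction.
\end{proof}

\section{The lower bound}\label{sec:main}

We state the lower bound in terms of rounds. Thus it holds even if any number
of consecutive steps in two of the modes is counted as a single step.

\begin{theorem}\label{main}
For each $\eta\in(0,1)$ there is a constant $K_0$ with the following
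property. Let $0<\delta\le1$, $K=K_0\log^{500}(e/\delta)$,
$m\ge(K/\delta)^2$ and $T=(\delta\sqrt m/K)^{1-\eta}$. Then there exist a
nonnegative balanced $m\times m\times m$ tensor $\cA$ with $\kappa(\cA)<K$,
and a point $\x_0\in\U$ with $\|\x_0\|_\infty\le\delta$, such that for every
order and every $k\ge0$ with $n=n(k)\le T$ the following hold.
\begin{enumerate}
\item $\displaystyle t_k-t^\star>\frac{\delta^2m}{K(n+1)^{1+\eta}}$.
\item $\err_k>\delta/K$.
\item If $n\ge K$, then $\err_k>1/K$ and $\|\x_k\|_\infty>n/K$, and some
entry of $\cS_k$ is less than $e^{-n/K}$ times the same entry of $\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $h(\eta)$ so that every odd $h\ge h(\eta)$ is large enough for our
estimates, and satisfies $160h\le\tau$ and $\Lambda\ge\tau^{2/(2+\eta)}$. Let
$h$ be the least odd integer with $h\ge h(\eta)$ and
$\tau=2^h\ge2\log_2(400/\delta)$. For a suitable $K_0=K_0(\eta)$ we then have
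$K\ge\tau^{500}$. Let $H$ be the least odd integer for which
$\delta_0=\tau^{80}2^{-H}\le\delta/100$. Then $\delta_0>\delta/400$ and
$H\le80h+\log_2(400/\delta)\le\tau$. Let $L$ be the largest integer with
$\tau^{520+2L}\le\delta_0^2m$. Our assumption on $m$ gives $L\ge2$, and
\eqref{defM} gives $m\ge2\sigma^{-4}M$. The maximality of $L$ implies
\begin{equation}\label{size}
\tau^{2L}\ge\tau^{-523}\delta^2m,\qquad
T_L\ge\Lambda^L\ge\tau^{(1-\eta)L}\ge T .
\end{equation}
Take $\cA$ and $\x_0$ from Section \ref{sec:tensor}. Then
$\|\x_0\|_\infty\le\delta$, and $\kappa(\cA)<K$ by Lemma \ref{cond}.

Suppose that $T_1\le n\le T_L$, and choose $\ell\in[L-1]$ with
$T_\ell\le n\le T_{\ell+1}$. Then $\sigma n\le\Lambda^\ell\le n$. By Lemma
\ref{cascade}(2), $\theta_{\ell+1}(k)\ge\Lambda^\ell$. So Lemmas
\ref{linear}(3) and \ref{apriori} give
\begin{equation}\label{hole}
\y_k(e'_{\ell+1})+\gamma_k\le\log\tau-\Lambda^\ell+1\le-\Lambda^\ell/2 .
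\end{equation}

\noindent(1) Keep only the term $e'_{\ell+1}$ in \eqref{energy}, and use
$\psi(-t)\ge t-1$ and $Mw_{\ell+1}=\tau^{120+2L-2\ell}$. With \eqref{Fmin}
and \eqref{size} we get
\[
t_k-t^\star\ge F(\x_k)\ge\tfrac14M\sigma w_{\ell+1}\Lambda^\ell
\ge\tfrac14\tau^{-463}\delta^2m\,(\Lambda/\tau^2)^\ell .
\]
Since $(\tau^2/\Lambda)^\ell\le\Lambda^{(1+\eta)\ell}\le n^{1+\eta}$, this
proves (1) for $n\ge T_1$. If $n<T_1$, then $t_k$ is at least the value of
$f$ at the end of round $T_1$. So the case $\ell=1$ gives
$t_k-t^\star\ge\tau^{-465}\delta^2m$.

\noindent(2) Let $\zeta$ be the vector of logarithms of the slice sums of
$\cS_k$ at the free nodes of a lever $\ell'$. By \eqref{force},
$\zeta=\Gamma\y^{\ell'}_k-\xi^{\ell'}_{k+1}+(\gamma_k-\gamma_{k+1})\1$. Take
the inner product with $\bv$. By \eqref{vfacts} and Lemma \ref{apriori},
\[
5\max_i|\zeta(i)|\ge\langle\xi^{\ell'}_{k+1},\bv\rangle-10\sigma^2\eps_0 .
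\]
Recall that $\langle\bb,\bv\rangle=1$ and $\|\bv\|^2\le5h_{\ell'}$. If
$n<T_1$, take $\ell'=1$ and use Lemma \ref{cascade}(1). If $n\ge T_1$, take
$\ell'=\ell+1$ and use Lemma \ref{linear}(3,4) with \eqref{Phi}. In both
cases the right side is at least $\sigma\eps_{\ell'}/4$, and so
$\err_k\ge\sigma\eps_{\ell'}/40$. This equals $\sigma^2\delta_0/4>\delta/K$
in the first case, and $\sigma/40>1/K$ in the second.

\noindent(3) Here $n\ge K\ge T_1$, so the bound on $\err_k$ has just been
proved. The number $\theta_{\ell+1}(k)$ is a signed sum of four coordinates
of $\x_k$, so $\|\x_k\|_\infty\ge\sigma n/4$. By \eqref{hole},
$\cS_k\le e^{-\sigma n/2}\cA$ on the box of $e'_{\ell+1}$.
\end{proof}

By (1), every order along which the algorithm converges must complete more
than $T$ rounds. In particular, if $\lfloor T\rfloor\ge K$, the greedy
algorithm on this tensor reaches a point at sup-norm distance greater than
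$\lfloor T\rfloor/K$ from the solution.

We now remove the zero entries and the restriction $d=3$.

\begin{corollary}\label{positive}
Let $d\ge3$, and let $\eta,\delta,K,m,T$ be as in Theorem \ref{main}. There
exist a positive balanced tensor $\cA$ with $d$ modes of size $m$ and
$\kappa(\cA)<K$, and a point $\x_0\in\U$ with $\|\x_0\|_\infty\le\delta$,
such that \eqref{mainintro} holds for every sequence of modes. For $d=3$,
assertion (3) of Theorem \ref{main} also holds for every order and all
$k\le T$.
\end{corollary}

\begin{proof}
Let $d=3$. Replace the entries $a_{\bi}$ of the tensor in Theorem \ref{main}
by $(1-\eps)a_{\bi}+\eps m^{-2}$, and keep $\x_0$. For $0<\eps<1$ the new
tensor is positive and balanced. Its condition number and each iterate are
continuous in $\eps$ at $\eps=0$. There are finitely many orders of length at
most $T$, and the inequalities in Theorem \ref{main} are strict. So for small
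$\eps>0$ they all remain true for $k\le T$. Now \eqref{mainintro} follows
from $n(k)\le k$ and \eqref{t0}. Steps that repeat the preceding mode only
increase $k$.

For $d>3$, take the tensor product of this example with $d-3$ copies of the
vector $(1/m,\ldots,1/m)$, and add zero blocks to $\x_0$. The product is
balanced. The form $\cQ$ gains the squared norms of the new blocks. As $1$
lies between its extreme eigenvalues, $\kappa(\cA)$ does not change. Steps in
the new modes do nothing, and steps in the first three modes act as before.
\end{proof}

For fixed $\delta$ and $R$, the Hessians of these examples are well
conditioned on the ball $\|\x\|_\infty\le R$, uniformly in $m$. Yet no
estimate $t_k-t^\star\le C\varrho^k(t_0-t^\star)$ holds for them with
$\varrho<1$ independent of $m$, even if $C$ is allowed to grow polynomially
in $m$. So this ball cannot take the place of the sublevel set in
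\eqref{fried}. We end with the threshold for the initial distance.

\begin{corollary}\label{threshold}
Fix $d\ge3$ and $\vartheta\ge0$. Consider starting points with
$\|\x_0\|_\infty\le m^{-\vartheta}$, and the goal
$t_k-t^\star\le(t_0-t^\star)/m$.
\begin{enumerate}
\item If $\vartheta\ge\frac12$, the greedy algorithm reaches this goal in
$O_d(\kappa(\cA)^2+\kappa(\cA)\log m)$ steps.
\item Let $\vartheta<\frac12$ and $0<\eta<\frac12-\vartheta$. For all large
$m$ there is a positive example with $\kappa(\cA)=O_\eta(\log^{500}m)$ on
which every sequence of modes needs more than $m^{1/2-\vartheta-\eta}$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By \eqref{t0}, $t_0-t^\star\le e^d$. Apply Theorem \ref{upper}.

\noindent(2) Apply Corollary \ref{positive} with $\delta=m^{-\vartheta}$. For
large $m$ we have $T\ge m^{1/2-\vartheta-\eta}$ and
$(T+1)^{1+\eta}\le4\sqrt m$. So for $k\le T$ the ratio in \eqref{mainintro}
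exceeds $1/(4e^3K\sqrt m)$, which is greater than $1/m$ for large $m$.
\end{proof}

\end{document}
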